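\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\nn}[1]{[\![\,#1\,]\!]}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Diag}{Diag}

\begin{document}
\title[A short proof for outliers of Wigner matrices]{A short proof of the central limit theorems for outliers of generalized Wigner matrices with finite-rank perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An $N\times N$ generalized Wigner matrix, with a bounded variance profile and $m$-th moments at most $m^{Bm}$, is perturbed by a fixed number of distinct spikes of order $\theta$, whose directions are discretized orthonormal functions. For $\sqrt N(\log N)^{\xi}\preceq\theta\preceq N$ with $\xi$ large enough, Bhattacharya, Chakrabarty and Hazra showed that the outlier eigenvalues are jointly asymptotically Gaussian. We give a short, self-contained proof. The sum of the top eigenvalues, minus its linear part, is a convex function of the noise with a small gradient, so the Efron--Stein inequality shows that its variance vanishes. No series expansion, path counting or fixed-point equation is needed. The same inequality yields their central limit theorems for the eigenvectors, including the functional one, with corrected constants in two limiting covariances. Lipschitz spike directions are assumed only for the aligned component and for a sup-norm bound.
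\end{abstract}

\keywords{generalized Wigner matrix, outliers, Efron--Stein inequality, eigenvector process}
\maketitle

\section{Introduction}

A deterministic perturbation of finite rank can pull eigenvalues out of the spectrum of a large random matrix. The threshold for this was found for sample covariance matrices in \cite{BBP}. For Wigner matrices, the outliers created by a perturbation of the same order as the noise are described in \cite{CDF,KY}. When the perturbation is much stronger than the noise, an outlier should fluctuate like the first term of its perturbation series, which is a sum of independent random variables. Results of this kind go back to F\"uredi and Koml\'os \cite{FK}. They were extended to sparse Erd\H{o}s--R\'enyi graphs in \cite{EKYY}, to inhomogeneous graphs in \cite{CCH,DGHHM}, and to a wide class of diverging spikes in \cite{FFHL}.

Bhattacharya, Chakrabarty and Hazra \cite{BCH} studied the matrix
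\[
A=W+S,\qquad S=\theta\sum_{i=1}^k\alpha_ie_ie_i',
\]
where $W$ has a variance profile and $\theta$ may exceed $\sqrt N$ by only a power of $\log N$. Their first main theorem is a joint central limit theorem for the $k$ outliers, centered at their means. The difficulty is that the second-order term of an outlier has size $N/\theta$, far above the fluctuations, which are of order one. Following \cite{EKYY,CCH}, they expand the resolvent to order $\log N$ and prove concentration of each form $e_j'W^ne_l$ by high moment estimates. They then solve a deterministic fixed-point equation and compare its solution with the mean. The centering in \cite{FFHL} is also built from the matrices $\E W^n$.

We bound the \emph{variance} of the whole nonlinear remainder at once. A variance ignores deterministic terms, so the centering never has to be computed. Let $P$ be the projection onto the top $i$ eigenvectors of $S$, and consider
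\[
\lambda_1(A)+\dots+\lambda_i(A)-\tr PA=\max_Q\,\tr\,(Q-P)(S+W),
\]
where $Q$ runs over orthogonal projections of rank $i$. This is a convex function of $W$. Its gradient is $Q-P$ at the maximizer, and has size $O(\|W\|/\theta)$. The Efron--Stein inequality then finishes the argument.

The ingredients have precedents. Combining Efron--Stein with the variational formula for the largest eigenvalue is standard \cite[Example 3.14]{BLM}. Lugosi, Mendelson and Zhivotovskiy \cite{LMZ} sharpened this for Erd\H{o}s--R\'enyi graphs using information on the top eigenvector, and Meckes \cite{Me} used the convexity of sums of top eigenvalues to prove concentration. Closest to our approach are Koltchinskii and Lounici \cite{KL} and Koltchinskii and Xia \cite{KX}. They subtract the linear term from a spectral projector and show, by Gaussian isoperimetry, that the remainder concentrates. Using Efron--Stein on an approximation error to transfer a central limit theorem is also a known device; see \cite{AEKP} for a recent example. Our contribution is to carry this out for outliers with non-Gaussian noise, where it replaces the expansions of \cite{BCH}.

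\subsection*{Main contributions:}
We work under the hypotheses of \cite{BCH}, recalled in Section~\ref{sec:setup}, and use none of its lemmas. Our Theorems \ref{thm:clt}--\ref{thm:process} carry the same numbers as their counterparts there.
\begin{itemize}
\item Eigenvalue fluctuations (Theorem~\ref{thm:clt}). The convexity argument proves the theorem in full, and gives the linear approximation in $L^2$.
\item Eigenvector fluctuations (Theorems~\ref{thm:align} and~\ref{thm:process}). Both are derived from one further application of Efron--Stein. Two covariance formulas printed in \cite{BCH} are incompatible with a scaling symmetry of the model, and we prove the corrected ones (Remark~\ref{rem:constants}).
\item The mean and delocalization (Theorems~\ref{thm:mean} and~\ref{thm:deloc}). These follow quickly from the perturbation lemma used for the eigenvectors. Lipschitz spike directions are needed only in Theorems \ref{thm:align}(a) and~\ref{thm:deloc}.
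\end{itemize}

\paragraph{\bf Outline:} Section~\ref{sec:setup} gives the model and the statements. Section~\ref{sec:eig} proves Theorem~\ref{thm:clt}. Section~\ref{sec:lin} linearizes the eigenvectors, and Sections \ref{sec:align} and~\ref{sec:process} draw the consequences. Section~\ref{sec:quad} treats the one quadratic form that appears. Two routine lemmas are proved in Appendix~\ref{app}.

\section{The Setup and the Main Results}\label{sec:setup}

\paragraph{\bf Setup and Assumptions:}
Let $W$ be a real symmetric $N\times N$ matrix whose entries $X_{ab}$, $a\le b$, are independent and satisfy
\begin{equation}\label{eq:moments}
\E X_{ab}=0,\qquad \E X_{ab}^2=f_{ab}:=f(a/N,b/N),\qquad \E|X_{ab}|^m\le m^{Bm}\quad(m\ge1).
\end{equation}
Here $B>0$ is fixed, and $f:[0,1]^2\to[0,\infty)$ is bounded, symmetric and Riemann integrable. For a function $g$ on $[0,1]$, put
\[
\widehat g=N^{-1/2}\big(g(1/N),g(2/N),\dots,g(1)\big)',
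\]
where the prime denotes transposition. Fix $\alpha_1>\dots>\alpha_k>0$ and functions $h_1,\dots,h_k$. With $e_i=\widehat{h_i}$ and $\theta=\theta_N$, set $S=\theta\sum_{i\le k}\alpha_ie_ie_i'$ and $A=S+W$. We write $a_N\preceq b_N$ for $a_N=O(b_N)$.

\begin{assumption}\label{A1}
$\sqrt N(\log N)^\xi\preceq\theta\preceq N$ for some $\xi>\max\{4(B+1),8\}$.
\end{assumption}
\begin{assumption}\label{A2}
The $h_i$ are bounded, Riemann integrable and orthonormal in $L^2[0,1]$.
\end{assumption}
\begin{assumption}\label{A3}
The $h_i$ are Lipschitz.
\end{assumption}

The symmetry of $f$ and the Riemann integrability of the $h_i$ are implicit in \cite{BCH}, where they are used to pass from sums to integrals. The first is only a convention. Something like the second is necessary, since $e_i$ sees $h_i$ only at rational points.

\medskip
\paragraph{\bf Notation:}
Eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ are in decreasing order. We let $v_i$ be a unit eigenvector of $A$ for $\lambda_i(A)$, chosen as a measurable function of $W$ with $e_i'v_i\ge0$. The norm $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, $\|x\|_p$ is the $\ell^p$ norm, and $\|Y\|_{L^p}=(\E\|Y\|^p)^{1/p}$. A term $o_p(1)$ tends to zero in probability, and a term $o_{L^2}(1)$ tends to zero in $L^2$. An event holds with high probability (w.h.p.) if its complement has probability $O(e^{-(\log N)^\eta})$ for some $\eta>1$. We write $Y=O_{hp}(a_N)$ if $|Y|\le Ca_N$ w.h.p. Constants $C$ do not depend on $N$, which is always taken large.

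\subsection{Main Results}
We begin with the main theorem.

\begin{theorem}[{\bf Central limit theorem for eigenvalues}]\label{thm:clt}
Under Assumptions \ref{A1} and \ref{A2}, $\Var\big(\lambda_i(A)-e_i'We_i\big)\to0$ for each $i\le k$, and
\begin{equation}\label{eq:expansion}
\lambda_i(A)=\E\lambda_i(A)+\frac{\theta\alpha_i}{\lambda_i(A)}\,e_i'We_i+o_p(1).
\end{equation}
Moreover, $(\lambda_i(A)-\E\lambda_i(A))_{i\le k}$ converges in law to a centered Gaussian vector $(G_i)_{i\le k}$ with
\[
\Cov(G_i,G_j)=2\iint h_i(x)h_i(y)h_j(x)h_j(y)f(x,y)\,dx\,dy .
\]
\end{theorem}

For the mean, let $\mathcal B_i$ be the $k\times k$ matrix with entries
\[
\mathcal B_i(j,l)=\sqrt{\alpha_j\alpha_l}\,\Big(\theta\,e_j'e_l+\frac{\E(e_j'W^2e_l)}{\theta\alpha_i^2}\Big).
\]

\begin{theorem}[{\bf Eigenvalue mean}]\label{thm:mean}
Under Assumptions \ref{A1} and \ref{A2}, for each $i\le k$,
\[
\E\lambda_i(A)=\lambda_i(\mathcal B_i)\big(1+O(N/\theta^2)\big).
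\]
\end{theorem}

Since $\theta\preceq N$, this implies the relative error $O(N^2/\theta^3)$ stated in \cite{BCH} for $\theta\gg N^{2/3}$. Both errors are large enough to absorb the $W^2$ term of $\mathcal B_i$. A finer additive estimate appears inside the proof in \cite{BCH}; we do not reprove it.

Turning to the eigenvectors, write $(g\odot h)(x,y)=g(x)h(y)+h(x)g(y)$, and for $g,g_1,g_2\in L^2[0,1]$ define
\begin{align*}
\Gamma_{ij}(g_1,g_2)&=\frac12\iint (g_1\odot h_i)(g_2\odot h_j)\,f\,dx\,dy,\\
T_ig&=\frac1{\alpha_i}\Big(g-\langle g,h_i\rangle h_i+\sum_{l\ne i}\frac{\alpha_l}{\alpha_i-\alpha_l}\langle g,h_l\rangle h_l\Big).
\end{align*}

\begin{theorem}[{\bf Eigenvector alignment}]\label{thm:align}
Let Assumptions \ref{A1} and \ref{A2} hold, and let $i,j\le k$. Then $e_j'v_i\to\mathbf 1(i=j)$ in probability and in mean.
\begin{itemize}
\item[(a)] If Assumption \ref{A3} also holds, then $(\theta\alpha_i)^2N^{-1/2}(e_i'v_i-\E e_i'v_i)\Rightarrow\mathcal N(0,\sigma_i^2)$, where
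\[
\sigma_i^2=\frac12\iiint h_i(x)^2f(x,y)f(y,z)h_i(z)^2\,dx\,dy\,dz .
\]
\item[(b)] If $j\neq i$, then $\theta(e_j'v_i-\E e_j'v_i)\Rightarrow\mathcal N(0,\tau_{ij}^2)$, where
\[
\tau_{ij}^2=\frac1{2(\alpha_i-\alpha_j)^2}\iint(h_j\odot h_i)^2f\,dx\,dy .
\]
\end{itemize}
\end{theorem}

\begin{theorem}[{\bf Eigenvector delocalization}]\label{thm:deloc}
Under Assumptions \ref{A1}--\ref{A3}, for each $i\le k$,
\[
\|v_i-e_i\|_\infty=O_{hp}\big((\log N)^{B+1}/\theta\big).
\]
In particular, it is $O_{hp}((\log N)^{\xi/4}/\theta)$.
\end{theorem}

Let $V_N^{(i)}$ be the step function equal to $\sqrt N v_i(a)$ on $((a-1)/N,a/N]$, and put $\mathcal V_N^{(i)}=\theta(V_N^{(i)}-\E V_N^{(i)})$. With $\phi_m(x)=\sqrt2\sin(\pi mx)$, the Sobolev space $H^{-d}$ consists of the series $\sum_m c_m\phi_m$ whose squared norm $\sum_m(\pi m)^{-2d}c_m^2$ is finite.

\begin{theorem}[{\bf Functional CLT for the eigenvector process}]\label{thm:process}
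Let Assumptions \ref{A1} and \ref{A2} hold, and let $i\le k$ and $d>1/2$. Then $\mathcal V_N^{(i)}$ is tight in $H^{-d}$, and converges in law there to a centered Gaussian element $\mathcal V^{(i)}$ with
\begin{equation}\label{eq:cov}
\E\big[\langle\mathcal V^{(i)},g_1\rangle\langle\mathcal V^{(i)},g_2\rangle\big]=\Gamma_{ii}(T_ig_1,T_ig_2),\qquad g_1,g_2\in C_0^\infty(0,1).
\end{equation}
\end{theorem}

\begin{remark}\label{rem:constants}
In \cite{BCH}, the prefactor of $\tau_{ij}^2$ is printed as $(\alpha_i-\alpha_j)^{-2}\alpha_j^{-1}$. For $k=1$, the covariance (6.18) of that paper is $\alpha_1^4$ times \eqref{eq:cov}. These expressions cannot hold in general. Replacing $(\theta,\alpha_1,\dots,\alpha_k)$ by $(c\theta,\alpha_1/c,\dots,\alpha_k/c)$ leaves $A$ unchanged, so it must multiply both covariances by $c^2$. It multiplies the printed ones by $c^3$ and $c^{-2}$. For $k=1$ and $\alpha_1=1$, formula \eqref{eq:cov} agrees with \cite{BCH}.
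\end{remark}

\section{Eigenvalue Fluctuations: Proof of Theorem \ref{thm:clt}}\label{sec:eig}

Let $J_{ab}$ be the matrix with ones at $(a,b)$ and $(b,a)$ and zeros elsewhere, so that $W=\sum_{a\le b}X_{ab}J_{ab}$. For any matrix $U$ and vectors $x,y$,
\begin{equation}\label{eq:bessel}
\sum_{a\le b}(\tr UJ_{ab})^2\le2\|U\|_F^2,\qquad\text{and in particular}\qquad\sum_{a\le b}(x'J_{ab}y)^2\le2\|x\|^2\|y\|^2 .
\end{equation}
Hence $\|x'Wy\|_{L^2}\le C\|x\|\|y\|$ for deterministic $x,y$.

Let $(X^*_{ab})$ be an independent copy of $(X_{ab})$, and let $W^{ab}$ be $W$ with $X_{ab}$ replaced by $X^*_{ab}$. The Efron--Stein inequality \cite[Theorem 3.1]{BLM} states that, for square-integrable $F(W)$,
\begin{equation}\label{eq:ES}
\Var F(W)\le\frac12\sum_{a\le b}\E\big(F(W)-F(W^{ab})\big)^2=\sum_{a\le b}\E\big(F(W)-F(W^{ab})\big)_+^2 .
\end{equation}
We also use two classical facts on symmetric matrices \cite{Bh}. Weyl's inequality says that $|\lambda_j(U+H)-\lambda_j(U)|\le\|H\|$. Ky Fan's principle says that $\sum_{j\le i}\lambda_j(U)$ is the maximum of $\tr QU$ over orthogonal projections $Q$ of rank $i$.

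Put $M=\max|X_{ab}|$ and $M^*=\max|X^*_{ab}|$. The following crude bounds on the noise suffice. They are proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:noise}
For integers $2\le p\le N$ and deterministic $c_{ab}$ with $\sum c_{ab}^2\le1$,
\[
\|M\|_{L^p}\le C\max(p,\log N)^B,\qquad \|W\|_{L^p}\le C\sqrt N\,\|M\|_{L^p},\qquad \Big\|\sum_{a\le b} c_{ab}X_{ab}\Big\|_{L^p}\le2p^{B+1/2},
\]
where $C$ does not depend on $p$.
\end{lemma}

Next we describe $S$. Let $\delta_N=\max_{j,l}|e_j'e_l-\mathbf 1(j=l)|$. Then $\delta_N\to0$, and $\delta_N=O(1/N)$ under Assumption~\ref{A3}. On the span of the $e_l$, and in that basis, $S/\theta$ has the matrix $\Diag(\alpha_1,\dots,\alpha_k)+O(\delta_N)$. Simple eigenvalues and their eigenvectors depend smoothly on a matrix, and $\|e_l\|_\infty=O(N^{-1/2})$. So $s_j=\lambda_j(S)$ vanishes for $j>k$, and there is an orthonormal eigenbasis $(u_j)$ of $S$ with
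\begin{equation}\label{eq:signal}
s_i=\theta\big(\alpha_i+O(\delta_N)\big),\qquad \|u_i-e_i\|_\infty=O(\delta_NN^{-1/2})\qquad(i\le k).
\end{equation}
In particular, $\gamma:=\min_{i\le k}(s_i-s_{i+1})$ is of order $\theta$.

The next proposition is the heart of the proof.

\begin{proposition}\label{prop:key}
For $i\le k$, we have $\Var\big(\lambda_i(A)-u_i'Wu_i\big)\le CN\theta^{-2}\,\E M^4$.
\end{proposition}

\begin{proof}
Let $P=\sum_{j\le i}u_ju_j'$. By Ky Fan's principle,
\[
F_i(W):=\sum_{j\le i}\big(\lambda_j(A)-s_j-u_j'Wu_j\big)=\max_Q\,\tr\,(Q-P)(S+W).
\]
Since $\lambda_i(A)-s_i-u_i'Wu_i=F_i-F_{i-1}$ with $F_0=0$, it suffices to bound $\Var F_i$. Let $Q$ attain the maximum.

\textbf{Step 1: $Q$ is close to $P$.} This is the variational form of the Davis--Kahan theorem \cite{DK,VL}. The numbers $q_j=u_j'Qu_j$ lie in $[0,1]$ and sum to $i$. Thus $\sum_{j>i}q_j=\sum_{j\le i}(1-q_j)=\frac12\|Q-P\|_F^2$, and
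\[
\tr\,(P-Q)S=\sum_{j\le i}s_j(1-q_j)-\sum_{j>i}s_jq_j\ge\frac\gamma2\|Q-P\|_F^2 .
\]
The maximum is nonnegative, because $P$ is a competitor, and $Q-P$ has rank at most $2i$. Therefore
\[
\tr\,(P-Q)S\le\tr\,(Q-P)W\le\sqrt{2i}\,\|Q-P\|_F\|W\| .
\]
Together, these give $\|Q-P\|_F^2\le8i\|W\|^2/\gamma^2$.

\textbf{Step 2: Resampling.} The same $Q$ is a competitor in the maximum defining $F_i(W^{ab})$, so
\[
F_i(W)-F_i(W^{ab})\le(X_{ab}-X_{ab}^*)\tr\,(Q-P)J_{ab}.
\]
By \eqref{eq:bessel} and Step 1,
\[
\sum_{a\le b}\big(F_i(W)-F_i(W^{ab})\big)_+^2\le16i\,\gamma^{-2}(M+M^*)^2\|W\|^2 .
\]
Take expectations, and apply \eqref{eq:ES}, Cauchy--Schwarz and $\|W\|_{L^4}\le C\sqrt N\|M\|_{L^4}$.
\end{proof}

\begin{lemma}\label{lem:linear}
Any finite collection of variables $\widehat g\,'We_i$, with $g$ Riemann integrable and $i\le k$, converges in law to a centered Gaussian vector. The limiting covariance of $\widehat{g_1}'We_i$ and $\widehat{g_2}'We_j$ is $\Gamma_{ij}(g_1,g_2)$.
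\end{lemma}

\begin{proof}
The covariance is $\sum_{a\le b}f_{ab}(\widehat{g_1}'J_{ab}e_i)(\widehat{g_2}'J_{ab}e_j)$, which is a Riemann sum for $\Gamma_{ij}(g_1,g_2)$ up to $O(1/N)$. A linear combination of the variables has the form $\sum c_{ab}X_{ab}$ with $c_{ab}=O(1/N)$. So $\sum\E|c_{ab}X_{ab}|^3=O(1/N)$, and Lyapunov's theorem and the Cram\'er--Wold device apply.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:clt}]
By Lemma~\ref{lem:noise}, the bound in Proposition~\ref{prop:key} is $O(N(\log N)^{4B}/\theta^2)=o(1)$. By \eqref{eq:signal}, $u_i'Wu_i-e_i'We_i=o_{L^2}(1)$. Hence
\[
\lambda_i(A)-\E\lambda_i(A)=e_i'We_i+o_{L^2}(1).
\]
Lemma~\ref{lem:linear} now gives the Gaussian limit, and $\Gamma_{ij}(h_i,h_j)$ is the stated covariance. Finally, $|\lambda_i(A)-s_i|\le\|W\|$ and $\|W\|_{L^2}=o(\theta)$. So $\theta\alpha_i/\lambda_i(A)\to1$ in probability, and \eqref{eq:expansion} follows because $e_i'We_i$ is bounded in $L^2$.
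\end{proof}

\begin{remark}
In place of Assumption~\ref{A1}, this proof needs only $\theta\gg\sqrt N(\log N)^{2B}$. If the entries are also uniformly bounded, then $\theta\gg\sqrt N$ is enough.
\end{remark}

\section{Technical Estimates and Linearization of the Eigenvector}\label{sec:lin}

From now on, Assumptions \ref{A1} and \ref{A2} are in force. We fix $i\le k$ and write $s,u,\lambda,v$ for $s_i,u_i,\lambda_i(A),v_i$. Put
\[
K=(\log N)^{B+1},\qquad\varepsilon=K\sqrt N/\theta .
\]
Assumption~\ref{A1} gives $K^3\varepsilon\to0$. Choose $\eta>1$ with $\eta(B+\frac12)<B+1$, and apply Lemma~\ref{lem:noise} and Markov's inequality with $p=\lceil(\log N)^\eta\rceil$. This shows that
\[
\Omega=\{M\le K,\ M^*\le K,\ \|W\|\le K\sqrt N\}
\]
holds w.h.p. It also shows that, for deterministic coefficients with $\sum c_{ab}^2\le1$,
\begin{equation}\label{eq:tail}
\mathbb P\Big(\Big|\sum c_{ab}X_{ab}\Big|>K\Big)\le e^{-(\log N)^\eta}.
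\end{equation}

\subsection{A perturbation lemma and the proof of Theorem \ref{thm:mean}}
Let $\mu$ be a simple eigenvalue of a symmetric matrix $U$, with unit eigenvector $y$. Its \emph{reduced resolvent} is the matrix that kills $y$ and inverts $\mu-U$ on $y^\perp$. The following standard bounds are proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:pert}
Suppose $\mu=\lambda_i(U)$ is at distance at least $\rho>0$ from the other eigenvalues of $U$, and has unit eigenvector $y$ and reduced resolvent $R$. Let $H$ be symmetric with $\|H\|\le\rho/4$. Define $\tilde\mu,\tilde y,\tilde R$ in the same way for $U+H$, with $y'\tilde y\ge0$. Then, with an absolute constant $C$,
\begin{align*}
&\text{\rm(i)}\ \ \|\tilde y-y\|\le C\|Hy\|/\rho, &&\text{\rm(ii)}\ \ \|\tilde y-y-RHy\|\le C\|H\|\|Hy\|/\rho^2,\\
&\text{\rm(iii)}\ \ \|\tilde R-R\|\le C\|H\|/\rho^2, &&\text{\rm(iv)}\ \ |\tilde\mu-\mu-y'Hy|\le C\|Hy\|^2/\rho .
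\end{align*}
\end{lemma}

We use the lemma only on $\Omega$, for matrices within $o(\theta)$ of $S$ and with $\rho=\gamma/2$. All the eigenvectors involved are then within $o(1)$ of $e_i$, so its sign convention agrees with ours.

Let $R$ and $R_A$ be the reduced resolvents of $S$ at $s$ and of $A$ at $\lambda$. Then $\|R\|\le C/\theta$, and
\begin{equation}\label{eq:R}
R=\frac1s\Big(I-uu'+\sum_{l\le k,\,l\ne i}\frac{s_l}{s-s_l}u_lu_l'\Big).
\end{equation}
Put $w=v-u$, and let $z=RWu$ be its linear approximation. On $\Omega$, the lemma with $(U,H)=(S,W)$ gives
\begin{equation}\label{eq:first}
\|w\|\le C\varepsilon,\qquad\|w-z\|\le C\varepsilon^2,\qquad\|R_A-R\|\le C\varepsilon/\theta .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:mean}]
The quantity $|\lambda-s-u'Wu|$ is at most $C\|Wu\|^2/\theta$ on $\Omega$, by (iv), and is always at most $2\|W\|$. Since $\E\|Wx\|^2\le CN\|x\|^2$ for deterministic $x$, we get $\E\lambda=s+O(N/\theta)$. The Gram matrix $(\theta\sqrt{\alpha_j\alpha_l}\,e_j'e_l)_{j,l}$ has eigenvalues $s_1,\dots,s_k$, and $\mathcal B_i$ differs from it by $O(N/\theta)$. So $\lambda_i(\mathcal B_i)=s+O(N/\theta)$ as well, and $s$ is of order $\theta$.
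\end{proof}

\subsection{Linearization}
The following is the analogue of Proposition~\ref{prop:key}, with Lemma~\ref{lem:pert} in place of convexity.

\begin{proposition}\label{prop:vec}
As $N\to\infty$,
\[
\text{\rm(a)}\ \ \sup_{\|x\|\le1}\Var\big(x'(v-z)\big)=o(\theta^{-2}),\qquad
\text{\rm(b)}\ \ \Var\big(u'v+\tfrac12\|z\|^2\big)=o(N\theta^{-4}).
\]
\end{proposition}

\begin{proof}
Write $\Delta=W^{ab}-W$ and $DF=F(W^{ab})-F(W)$, suppressing the indices. For a quantity $c$ indexed by $(a,b)$, let $\nn{c}=(\sum_{a\le b}c_{ab}^2)^{1/2}$. Then \eqref{eq:ES} reads $\Var F\le\frac12\E\nn{DF}^2$. The functions in (a) and (b) are bounded in $L^4$ by Lemma~\ref{lem:noise}. So $\Omega^c$ contributes $O(N^2\,\mathbb P(\Omega^c)^{1/2})$ to this expectation, which is smaller than any power of $N$. It remains to bound $\nn{DF}$ on $\Omega$.

On $\Omega$ we have $\|\Delta\|\le2K$ and $\|\Delta y\|^2\le4K^2(y(a)^2+y(b)^2)$. With \eqref{eq:bessel}, this gives
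\begin{equation}\label{eq:three}
\nn{x'\Delta y}\le CK\|x\|\|y\|,\qquad
\nn{\|\Delta y\|}\le CK\sqrt N\|y\|,\qquad
\nn{\|\Delta y\|^2}\le CK^2\sqrt N\|y\|_4^2 .
\end{equation}
These bounds hold pointwise, so $x$ and $y$ may be random, provided they do not depend on $(a,b)$. Clearly $Dz=R\Delta u$. Lemma~\ref{lem:pert} with $(U,H)=(A,\Delta)$ gives
\begin{equation}\label{eq:Dv}
\|Dv\|\le C\|\Delta v\|/\theta,\qquad\|Dv-R_A\Delta v\|\le CK\|\Delta v\|/\theta^2 .
\end{equation}

(a) For every $x$,
\[
x'(Dv-Dz)=\big((R_A-R)x\big)'\Delta v+(Rx)'\Delta w+x'(Dv-R_A\Delta v).
\]
By \eqref{eq:first}, \eqref{eq:three} and \eqref{eq:Dv},
\begin{equation}\label{eq:a}
\nn{x'(Dv-Dz)}\le C\Big(\frac{K\varepsilon}\theta+\frac{K\varepsilon}\theta+\frac{K^2\sqrt N}{\theta^2}\Big)\|x\|=\frac{3CK\varepsilon}\theta\|x\| .
\end{equation}
Since $K\varepsilon\to0$, this proves (a).

(b) As $u$ and $v$ are unit vectors, $F:=u'v+\frac12\|z\|^2=1-\frac12\|w\|^2+\frac12\|z\|^2$. Hence
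\[
DF=-w'(Dv-Dz)-(w-z)'Dz+\tfrac12\|Dz\|^2-\tfrac12\|Dv\|^2 .
\]
The first two terms contribute at most $CK\varepsilon^2/\theta$ to $\nn{DF}$, by \eqref{eq:a}, \eqref{eq:three} and \eqref{eq:first}. The last two contribute at most $CK^2\sqrt N\theta^{-2}(\|u\|_4^2+\|v\|_4^2)$, by \eqref{eq:Dv} and \eqref{eq:three}. Now $\|u\|_4\le CN^{-1/4}$ and $\|v\|_4\le\|u\|_4+\|w\|$. Altogether,
\[
\nn{DF}\le C\,\frac{\sqrt N}{\theta^2}\,K^2\big(\varepsilon+N^{-1/2}+\varepsilon^2\big)=o\Big(\frac{\sqrt N}{\theta^2}\Big).\qedhere
\]
\end{proof}

We record two consequences of (a). First, $\theta x'z=(\theta Rx)'Wu$, so for all deterministic $x$,
\begin{equation}\label{eq:var}
\Var(\theta x'v)\le C\|x\|^2 .
\end{equation}
Second, let $g$ be Riemann integrable, and let $x=x_N$ be deterministic with $\|x-\widehat g\|\to0$. Then $\|\theta Rx-\widehat{T_ig}\|\to0$ by \eqref{eq:R} and \eqref{eq:signal}, and therefore
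\begin{equation}\label{eq:linearized}
\theta(x'v-\E x'v)=\widehat{T_ig}\,'We_i+o_{L^2}(1).
\end{equation}

\section{Eigenvector alignment: Proof of Theorem \ref{thm:align}}\label{sec:align}

\begin{proof}[Proof of Theorem \ref{thm:align}]
The first claim follows from \eqref{eq:first} and \eqref{eq:signal}, since $e_j'v$ is bounded. For (b), apply \eqref{eq:linearized} with $x=e_j$, and then Lemma~\ref{lem:linear}, noting that $T_ih_j=h_j/(\alpha_i-\alpha_j)$.

For (a), Assumption~\ref{A3} gives $\|e_i-u\|=O(1/N)$. By \eqref{eq:var}, the standard deviation of $(e_i-u)'v$ is $O(1/(N\theta))=o(\sqrt N/\theta^2)$. By \eqref{eq:R},
\[
\|z\|^2=s^{-2}\|Wu\|^2+\sum_{l\le k}c_l\,(u_l'Wu)^2
\]
with deterministic $c_l=O(\theta^{-2})$. The sum is $O(\theta^{-2})$ in $L^2$, by \eqref{eq:bessel} and Lemma~\ref{lem:noise}. So Proposition~\ref{prop:vec}(b) yields
\[
\frac{s^2}{\sqrt N}\,(e_i'v-\E e_i'v)=-\frac{\|Wu\|^2-\E\|Wu\|^2}{2\sqrt N}+o_{L^2}(1).
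\]
Since $s\sim\theta\alpha_i$, Lemma~\ref{lem:quad} below completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:deloc}}
We use the leave-one-out method, as in \cite{AFWZ}. Note first that $\|Sx\|_\infty\le C\theta N^{-1/2}\|x\|$ for every $x$. Fix $a$, and let $r'$ be the $a$-th row of $W$. Let $W^\circ$ be $W$ with its $a$-th row and column set to zero, and let $(\lambda^\circ,v^\circ)$ be the $i$-th eigenpair of $S+W^\circ$. Since $r$ is independent of $v^\circ$, \eqref{eq:tail} and a union bound give $|r'v^\circ|\le K$ w.h.p., for all $a$ simultaneously. We work on the intersection of this event with $\Omega$, where $\|r\|$ and $\|W^\circ\|$ are at most $\|W\|\le K\sqrt N$.

From $\lambda^\circ v^\circ(a)=(Sv^\circ)(a)$ we get $|v^\circ(a)|\le CN^{-1/2}$. Hence
\[
\|(W-W^\circ)v^\circ\|\le|r'v^\circ|+\|r\|\,|v^\circ(a)|\le CK .
\]
Lemma~\ref{lem:pert}(i) gives $\|v-v^\circ\|\le CK/\theta$, and so $|(Wv)(a)|\le|r'v^\circ|+\|r\|\|v-v^\circ\|\le CK$. Now use the identity
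\[
\lambda w=Wv+Sw+(s-\lambda)u .
\]
Each term on the right has sup-norm at most $CK$, because $\|w\|\le C\varepsilon$ and $|s-\lambda|\le K\sqrt N$. Thus $\|w\|_\infty\le CK/\theta$. Finally, $\|u-e_i\|_\infty=O(N^{-3/2})=o(1/\theta)$ under Assumption~\ref{A3}.\qed

\section{Eigenvector process and Proof of Theorem \ref{thm:process}}\label{sec:process}

\begin{proof}[Proof of Theorem \ref{thm:process}]
For continuous $g$, let $x_g(a)=\sqrt N\int_{(a-1)/N}^{a/N}g$. Then
\[
\langle\mathcal V^{(i)}_N,g\rangle=\theta(x_g'v-\E x_g'v),\qquad\|x_g\|^2\le\int_0^1g^2,\qquad\|x_g-\widehat g\|\to0 .
\]
By \eqref{eq:linearized} and Lemma~\ref{lem:linear}, the coefficients $\langle\mathcal V_N^{(i)},\phi_m\rangle$ converge in finite-dimensional distributions to a centered Gaussian sequence $(\zeta_m)$ with $\E\zeta_m\zeta_n=\Gamma_{ii}(T_i\phi_m,T_i\phi_n)$. This bilinear form is bounded on $L^2[0,1]$. So $\mathcal V^{(i)}=\sum_m\zeta_m\phi_m$ lies in $H^{-d}$ almost surely and satisfies \eqref{eq:cov}.

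By \eqref{eq:var}, $\E\langle\mathcal V_N^{(i)},\phi_m\rangle^2\le C$ uniformly in $N$ and $m$, and likewise $\E\zeta_m^2\le C$. Dropping the modes $m>n$ therefore changes $\mathcal V_N^{(i)}$ and $\mathcal V^{(i)}$ by at most $C\sum_{m>n}m^{-2d}$ in mean square $H^{-d}$ norm. For a bounded Lipschitz function $\varphi$ on $H^{-d}$, we obtain
\[
\limsup_{N\to\infty}\big|\E\varphi(\mathcal V_N^{(i)})-\E\varphi(\mathcal V^{(i)})\big|\le C_\varphi\Big(\sum_{m>n}m^{-2d}\Big)^{1/2}.
\]
As $d>1/2$, letting $n\to\infty$ proves weak convergence. A weakly convergent sequence in a separable Hilbert space is tight.
\end{proof}

\section{A CLT for the quadratic form}\label{sec:quad}

Such forms are treated by martingale methods in \cite{BCH,FFHL}. We use Lindeberg's replacement method instead; see \cite{Ch} for a general version.

\begin{lemma}\label{lem:quad}
$Y:=N^{-1/2}\big(\|Wu\|^2-\E\|Wu\|^2\big)\Rightarrow\mathcal N(0,4\sigma_i^2)$.
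\end{lemma}

\begin{proof}
Suppose first that the entries are Gaussian. Then $Wu$ is a centered Gaussian vector. Its covariance matrix $\Sigma$ has diagonal entries $\sum_bf_{ab}u(b)^2$ and off-diagonal entries $f_{ab}u(a)u(b)=O(1/N)$. Hence $\|\Sigma\|=O(1)$, and $N^{-1}\tr\Sigma^2\to2\sigma_i^2$ by \eqref{eq:signal} and Riemann summation. In law, $Y=N^{-1/2}\sum_a\lambda_a(\Sigma)(Z_a^2-1)$ with independent standard normal $Z_a$. Lyapunov's theorem gives the claim.

In general, replace the entries one at a time by independent centered Gaussian variables with the same variances. This does not change $\E\|Wu\|^2$. At the step for $(a,b)$, call that entry $t$, and let $W_0$ be the current matrix with $t$ set to zero. Then
\[
Y=Y_0+\beta t+\kappa t^2,\qquad\beta=2N^{-1/2}(W_0u)'J_{ab}u,\qquad\kappa=N^{-1/2}\|J_{ab}u\|^2,
\]
where $(Y_0,\beta)$ is independent of $t$. The coordinates of $W_0u$ have bounded fourth moments, and $J_{ab}u$ has at most two nonzero coordinates, each $O(N^{-1/2})$. So $\|\beta\|_{L^4}=O(1/N)$ and $\kappa=O(N^{-3/2})$. If $\varphi$ and its first three derivatives are bounded, Taylor's formula gives
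\[
\E\varphi(Y)=\E\Big[\varphi(Y_0)+f_{ab}\Big(\kappa\,\varphi^{(1)}(Y_0)+\tfrac12\beta^2\varphi^{(2)}(Y_0)\Big)\Big]+O(N^{-5/2}).
\]
The main term is the same for both laws of $t$. Summing over the at most $N^2$ steps, $\E\varphi(Y)$ changes by $O(N^{-1/2})$.
\end{proof}

\appendix
\section{Technical lemmas}\label{app}

\begin{proof}[Proof of Lemma \ref{lem:noise}]
With $q=\lceil\max(p,\log N)\rceil$, \eqref{eq:moments} gives $\|M\|_{L^p}\le\|M\|_{L^q}\le N^{2/q}q^B\le e^2q^B$.

For the other two bounds we use three textbook facts; see, for example, \cite{Ve}. Let $\epsilon_{ab}$ be independent uniform signs, independent of $W$.
\begin{itemize}
\item Symmetrization: $\|\Phi((X_{ab}))\|_{L^p}\le2\|\Phi((\epsilon_{ab}X_{ab}))\|_{L^p}$ for any seminorm $\Phi$.
\item Khintchine's inequality: $\|\sum\epsilon_{ab}c_{ab}\|_{L^p}\le(p\sum c_{ab}^2)^{1/2}$ for $p\ge2$.
\item There is a set $\mathcal X$ of at most $9^N$ unit vectors such that $\|U\|\le2\max_{x\in\mathcal X}|x'Ux|$ for all symmetric $U$.
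\end{itemize}
Let $\widetilde W=\sum\epsilon_{ab}X_{ab}J_{ab}$. Conditionally on $W$, Khintchine's inequality with exponent $N$ and \eqref{eq:bessel} give
\[
\E\big[\|\widetilde W\|^N\,\big|\,W\big]\le2^N9^N(2NM^2)^{N/2}.
\]
As $p\le N$, it follows that $\E[\|\widetilde W\|^p\,|\,W]\le(18\sqrt{2N}M)^p$, and symmetrization gives the second bound. Similarly,
\[
\Big\|\sum c_{ab}X_{ab}\Big\|_{L^p}\le2\sqrt p\,\Big\|\sum c_{ab}^2X_{ab}^2\Big\|_{L^{p/2}}^{1/2}\le2p^{B+1/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:pert}]
Put $q=\tilde y-y$ and $\nu=\tilde\mu-\mu$. By Weyl's inequality, $|\nu|\le\|H\|$, and the other eigenvalues of $U+H$ are at distance at least $3\rho/4$ from $\mu$ and at least $\rho/2$ from $\tilde\mu$.

(i) Since $(U+H-\mu)y=Hy$, the component of $y$ orthogonal to $\tilde y$ has norm at most $4\|Hy\|/(3\rho)$. As $y'\tilde y\ge0$, we have $\|q\|^2\le2(1-(y'\tilde y)^2)$. Hence $\|q\|\le2\|Hy\|/\rho\le1/2$.

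(ii) Apply $R$ to $(\mu-U)q=(H-\nu)\tilde y$, and use $Ry=0$ and $y'q=-\frac12\|q\|^2$. This gives
\[
q-RHy=R(H-\nu)q-\tfrac12\|q\|^2y .
\]
Now use (i) and $\|R\|\le1/\rho$.

(iii) We have $R+\rho^{-1}yy'=(\mu-U+\rho yy')^{-1}$, and the same identity holds for $U+H$. Both inverses have norm at most $2/\rho$. The two matrices being inverted differ in norm by at most $2\|H\|+2\rho\|q\|\le6\|H\|$. So the inverses differ by at most $24\|H\|/\rho^2$, while $\rho^{-1}\|\tilde y\tilde y'-yy'\|\le4\|H\|/\rho^2$.

(iv) From $\nu\,y'\tilde y=y'H\tilde y$ we get $\nu-y'Hy=(Hy)'\big(\tilde y-(y'\tilde y)y\big)/y'\tilde y$. Here $y'\tilde y\ge7/8$ and $\|\tilde y-(y'\tilde y)y\|\le\|q\|$, so (i) completes the proof.
\end{proof}

\end{document}
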